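# A UNIVERSAL INTERVAL METHOD FOR SMOOTH MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let an interval $m\not\ni0$ enclose the derivative of a real function whose zero is wanted to $N$ binary digits. We compare one method, using only $m$ and function values, with the best deterministic method that knows the smoothness class and may evaluate arbitrary linear functionals. Any closed, convex, symmetric class on the real line that is invariant under shifting and stretching is admitted. The method is optimal up to a factor $1+o(1)$ on every class of worst case complexity $o(N/\log N)$, and up to a bounded number of evaluations on classes given by Hölder conditions or bounds for higher derivatives. No deterministic method based on function values is optimal, even up to a constant factor, on all classes of complexity $O(N/\log N)$.

Let $f$ be a real function with a zero $x^*\in[0,1]$, and suppose that an interval $m\not\ni0$ containing the values of $f'$ is known. Neumaier [8] showed that this suffices to make any local iteration formula globally convergent at its full order, with guaranteed enclosures and without bounds for higher derivatives. This leaves open which formula should be used, and how much is lost by not knowing how smooth $f$ is. A competitor with that knowledge could tailor a method to it, and might also use derivatives, integrals [5] or other linear functionals of $f$.

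In this note we show that the competitor gains nothing asymptotically, provided the smoothness permits $N$ digits to be found with $o(N/\log N)$ evaluations. We also determine the complexity of every such class by an explicit recursion, and show that the threshold $N/\log N$ is sharp for methods based on function values. All methods are deterministic, arithmetic is exact, and the cost is the number of evaluations in the worst case over a class.

After dividing $f$ by a constant we may take $m=[1-b,1+b]$, where $0<b<1$. A *smoothness class* is a set $K$ of real measurable functions on $\mathbb R$, bounded in modulus by $b$ and not all constant, such that

(K1) $K$ is convex, $K=-K$, and $K$ is weak\* closed in $L^\infty$;

(K2) $g(\theta t+\tau)$ belongs to $K$ whenever $g\in K$, $0<\theta\le1$, $\tau\in\mathbb R$.

We write $\mathcal F(K)$ for the set of Lipschitz functions $f$ with $f'-1\in K$ and a zero in $[0,1]$. Thus (K2) says that shifting or magnifying the graph of $f$ does not make it less smooth. We call $K$ *regular* if it is equicontinuous and, for some $\theta\in(0,1)$,

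(K3) $2g(\theta t)$ belongs to $K$ whenever $g\in K$ and $|g|\le b/2$.

For example, a class is regular if it is defined by $|g|\le b$ together with a Hölder condition on $g$ or one of its derivatives, a bound for $\|g^{(r)}\|_p$ with $r>1/p$, or uniform bounds for finitely or infinitely many derivatives. The last case includes Gevrey and analytic classes.

The *complexity* $\operatorname{comp}(N)$ of $K$ is the least $k$ such that some method finds, for every $f\in\mathcal F(K)$, an interval of length at most $2^{-N}$ containing $x^*$ from $k$ numbers $L_1f,\dots,L_kf$. Here $L_i$ is any real linear functional on the span of $\mathcal F(K)$, and may depend on $K$, $N$ and the preceding numbers. Logarithms are to base 2, and $t_+:=\max(t,0)$. Constants $c,C>0$ depend only on $K$ and $b$.

The spectrum of a function is the support of its Fourier transform $\hat h(\xi)=\int h(t)e^{-it\xi}dt$. We use Bernstein's inequalities [1]: a bounded $h$ with spectrum in $[-\lambda,\lambda]$ is entire, and
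$$|h(z)|\le e^{\lambda|\operatorname{Im}z|}\|h\|_\infty,\qquad \|h'\|_p\le\lambda\|h\|_p\quad(p=1,\infty).$$
If the spectrum lies in $\lambda/2\le|\xi|\le2\lambda$, convolution with a suitable kernel gives a primitive with the same spectrum, bounded by $C\|h\|_\infty/\lambda$.

Fix a real even Schwartz function $\Phi$ with $\hat\Phi=1$ on $[-1,1]$ and $\hat\Phi=0$ outside $[-2,2]$. Write $\Phi_\lambda(t):=\lambda\Phi(\lambda t)$, and likewise for other kernels. Put
$$\varphi:=\Phi-\Phi_{1/2},\qquad a(\lambda):=\sup_{g\in K}\|g*\varphi_\lambda\|_\infty .$$
By (K2), $a$ is nonincreasing. Since $K$ has a nonconstant member, we can fix $\lambda_0$ with $a(\lambda_0)>0$. For $j=0,1,\dots$ we define
$$\lambda_j:=2^j\lambda_0,\qquad a_j:=a(\lambda_j),\qquad \psi_j:=\lceil\log(a_0/a_j)\rceil\in[0,\infty],$$
$$D(t_1,\dots,t_k):=\min_{j\ge0}\Big(\psi_j+\sum_{i\le k}(t_i-j)_+\Big).\tag{1}$$
The function $D$ does not decrease when an argument is increased or added, and $0\le D\le\sum(t_i)_+$. With a large constant $\gamma$, to be fixed in Proposition 3, put $\gamma_k:=\lceil\gamma\log(k+1)\rceil$ and define integers
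$$v_1:=0,\qquad v_{k+1}:=v_k+2\gamma_k+D(v_1+\gamma_k,\dots,v_{k-1}+\gamma_k),\tag{2}$$
$$n(N):=\min\{k\mid v_{k+1}\ge N\}.\tag{3}$$
The bound for $D$ gives $v_{k+1}\le v_1+\dots+v_k+(k+1)\gamma_k$, so that $v_k=O(2^k)$.

We first show that $n(N)$ is a lower bound for the complexity. This needs a supply of functions in $K$. We obtain it by a variant of the use of Calderón's formula in minimality proofs for Besov spaces (cf. [4]).

PROPOSITION 1. *There is a constant $c_0>0$ such that $K$ contains every real $h\in L^1$ with spectrum in $[-\lambda/4,\lambda/4]$ and $\lambda\|h\|_1\le c_0a(\lambda)$.*

PROOF. By rescaling the variable we may assume $\lambda=1$, and we may suppose $a:=a(1)>0$. By (K1), (K2) and the Hahn–Banach theorem, $K$ contains every integral of the functions $g(\theta t+\tau)$, for $g\in K$, against a signed measure in $(\theta,\tau)$ of variation at most 1.

Choose $g\in K$ such that $G_0:=g*\varphi$ satisfies $G_0(0)\ge a/2$. Then $G_0\in CK$, $|G_0|\le a$, and $G_0=G_2''$ with $|G_2|\le Ca$. Take a smooth $\omega\ge0$ with support in $(\frac12,1)$ and integral 1, and put
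$$G(t):=\int G_0(\theta t)\,\omega(\theta)\,d\theta=t^{-2}\int G_2(\theta t)\,\omega''(\theta)\,d\theta .$$
Then $G\in CK$, $\|G\|_1\le Ca$, and the spectrum of $G$ lies in $\frac14\le|\xi|\le2$. Hence $a/2\le G(0)\le C\|\hat G\|_2$. The functions
$$H:=a^{-1}\,G*G(-\,\cdot),\qquad V(t):=\int_0^1H(\theta t)\,d\theta$$
also lie in $CK$, and $V$ is the inverse Fourier transform of
$$\xi\mapsto a^{-1}\int_{|\xi|}^\infty|\hat G(s)|^2\,\frac{ds}{s}.$$
For $|\xi|\le\frac14$ this is a constant $\kappa\ge ca$. Therefore $\kappa h=h*V\in C\|h\|_1K$. ∎

The next proposition says that, away from a few points, an arbitrary linear condition restricts a polynomial little more than a prescribed zero does. The proof uses the classical factorization of a differential operator by Wronskians (see Pólya [11]). By $\|Q\|$ we denote the sum of the moduli of the coefficients of a polynomial $Q$.

PROPOSITION 2. *Let $\Lambda_1,\dots,\Lambda_r$ be linear functionals on the real polynomials of degree at most $r$. There are sets $E_i\subset\mathbb C$ of at most $6r^3$ points, with $E_i$ depending only on $r$ and $\Lambda_1,\dots,\Lambda_i$, such that the following holds. If $s\in[-1,1]$ and $\operatorname{dist}(s,E_i)\ge\rho_i>0$ for all $i$, then some polynomial $Q$ of degree at most $r$ satisfies*
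$$\Lambda_1Q=\dots=\Lambda_rQ=0,\qquad\|Q\|=1,\qquad|Q(s)|\ge\prod_{i\le r}\frac{\rho_i}{8r^2}.$$

PROOF. Replacing in turn each functional that depends linearly on its predecessors by one that does not, we may assume that the $\Lambda_i$ are independent. Put $Q_0(s;t):=(t-s)^r$. As $s$ varies, these polynomials in $t$ span the whole space. Hence the polynomials $p_i(s):=\Lambda_iQ_0(s;\cdot)$ are independent.

Define differential operators in $s$ by
$$R_0:=1,\qquad \ell_i:=R_{i-1}p_i,\qquad R_i:=(\partial_s-\ell_i'/\ell_i)R_{i-1}.$$
By induction, $R_i$ is monic of order $i$ and annihilates $p_1,\dots,p_i$. Here $\ell_i\not\equiv0$, since a monic operator of order $i-1$ cannot annihilate $i$ independent polynomials. Consequently $R_ip=W(p_1,\dots,p_i,p)/W(p_1,\dots,p_i)$, where $W$ is the Wronskian.

Put $Q_i:=R_iQ_0$. The function $\ell_i$ and the $r+1$ coefficients of $Q_{i-1}(s;\cdot)$ are quotients of polynomials in $s$ of degree at most $r^2$. Let $E_i$ consist of the zeros and poles of those that do not vanish identically. At the given point $s$, their logarithmic derivatives have modulus at most $2r^2/\rho_i$. Therefore
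$$\|Q_i(s;\cdot)\|\le\frac{4r^2}{\rho_i}\|Q_{i-1}(s;\cdot)\|,\qquad\|Q_0(s;\cdot)\|\le2^r.$$
Moreover $\Lambda_iQ_r=R_rp_i=0$. Since $R_r$ is monic of order $r$, we have $|Q_r(s;s)|=r!\ge1$. Normalizing $Q_r(s;\cdot)$ gives $Q$. ∎

PROPOSITION 3. *If $\gamma$ is large enough then $\operatorname{comp}(N)\ge n(N)$ for all $N$.*

PROOF. Fix a method, continued by zero functionals if it stops. Put $\delta_i:=2^{-v_i}$, and let $Z_k$ denote any interval of the partition of $[0,1]$ into parts of length $\delta_{k+1}$. We shall call some of these intervals *live*, and attach functions $f_k,h_k$ to them.

The interval $Z_0=[0,1]$ is live, with $f_0:=t-\frac12$ and $h_0:=1$. If $Z_{k-1}$ is live, let $L_1,\dots,L_k$ be the first $k$ functionals that the method chooses for $f_{k-1}$. For $Z_k\subset Z_{k-1}$, choose $\sigma$ so that $f_k:=f_{k-1}+\sigma h_{k-1}$ vanishes at the midpoint of $Z_k$. We call $Z_k$ live if there is a function $h_k$, which we then fix, with
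$$2k^2h_k'\in K,\qquad L_1h_k=\dots=L_kh_k=0,\qquad|h_k|\ge\delta_{k+1}\text{ on }Z_k.\tag{4}$$
Along a chain of live intervals, $L_i$ is determined by $Z_{i-1}$. Since $\sum1/(2k^2)<1$, induction shows that $f_k\in\mathcal F(K)$, that $|f_k|\le\delta_{k+1}$ on $Z_k$, and that every point of a live $Z_k$ is the zero of some $f_k+\sigma h_k\in\mathcal F(K)$ with $|\sigma|\le1$. All these functions give the method the same first $k$ numbers. It therefore suffices to find a live $Z_k$ for each $k$.

Fix $k\ge1$, and let $j$ be the least index attaining the minimum that defines $D$ in (2). Then $a_j>0$ and $j\le v_k+\gamma_k$, so that
$$\delta_{k+1}=2^{-\gamma_k-\psi_j-j}\prod_{i\le k}\min(1,2^{j-\gamma_k}\delta_i).\tag{5}$$
Put $M:=36k^5$ and $\mu:=\lambda_j/(4k+28)$. Let $e$ be the number of $i\le k$ with $\mu\delta_i\ge M$. For those integers $\nu$ whose *cell* $|\mu t-\nu|\le\frac12$ meets $[0,1]$, put
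$$B_\nu(t):=\Big(\frac{\sin\pi(\mu t-\nu)}{\pi(\mu t-\nu)}\Big)^2,\qquad S_\nu(t):=\sin(\mu t-\nu).$$
Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $k$ in $\mu t$. The functions in $B_\nu\mathcal T$ are integrable and have spectrum in $[-\lambda_j/4,\lambda_j/4]$. By Proposition 1, applied to their derivatives, they lie in the span of $\mathcal F(K)$.

We deal first with $L_1,\dots,L_e$. Their values on $B_\nu$ times a fixed basis of $\mathcal T$ form a vector with at most $3k^2$ components. Among these vectors choose a basis of their span with maximal volume, indexed by a set $J$ (empty if $e=0$). By Cramer's rule, for each $\nu$ there is a function
$$T_\nu=B_\nu-\sum_{\nu'\in J}c_{\nu\nu'}B_{\nu'},\qquad|c_{\nu\nu'}|\le1,$$
such that $L_1,\dots,L_e$ vanish on $T_\nu\mathcal T$. If $\operatorname{dist}(\nu,J)\ge2$, then on the cell of $\nu$,
$$T_\nu\ge\frac4{\pi^2}-\frac2{\pi^2}\sum_{l\ge2}(l-\tfrac12)^{-2}>\frac15 .$$
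If $e\ge1$, we exclude the remaining cells from $Z_{e-1}$. Their total length is at most $9k^2/\mu\le\delta_e/(4k^3)$.

For the other functionals we apply Proposition 2, for each $\nu$, with $r=k-e$ and
$$\Lambda_{i-e}Q:=L_i\big(T_\nu\,Q(S_\nu)\big)\qquad(e<i\le k).$$
For these $i$, the interval $Z_{i-1}$ meets at most $M+2$ cells. In each of them we exclude from $Z_{i-1}$ the points $t$ with $\operatorname{dist}(S_\nu(t),E_{i-e})<\mu\delta_i/M^3$. As $S_\nu'\ge\mu/2$ on the cell, this removes a set of measure at most
$$24k^3(M+2)\delta_i/M^3\le\delta_i/(4k^3).$$

The set excluded from a live $Z_{i-1}$ depends only on $k$ and $Z_{i-1}$. Summing over these intervals, over $i\le k$ and over $k$, we exclude measure at most $\sum1/(4k^2)<1$. Choose an irrational $z\in[0,1]$ that is never excluded.

Suppose that the intervals $Z_0,\dots,Z_{k-1}$ containing $z$ are live, and let $z$ lie in the cell of $\nu$. Proposition 2 with $s=S_\nu(z)$ gives a function $h=T_\nu Q(S_\nu)$ annihilated by $L_1,\dots,L_k$ (take $Q=1$ if $e=k$). It satisfies
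$$|h(z)|\ge\frac15\prod_{i\le k}\min(1,\mu\delta_i/M^4),\qquad\|h'\|_1\le(k+7)\mu\|h\|_1\le(k+7)(3k^2+1)\le M.$$
Put $h_k:=c_0a_jh/(2k^2M\lambda_j)$. Then $2k^2h_k'\in K$ by Proposition 1. Since $a_j\ge a_02^{-\psi_j}$ and $M$ is polynomial in $k$, comparison with (5) gives $|h_k(z)|\ge2\delta_{k+1}$, provided $\gamma$ exceeds a constant independent of $k$. As $|h_k'|\le1$, (4) follows. Thus the interval $Z_k$ containing $z$ is live. ∎

The matching upper bound comes from interpolation at all previous points. Its weights stay bounded if the nodes decrease geometrically, as is known from Richardson extrapolation [6]. We need the following refinement, whose constant does not depend on the degree.

PROPOSITION 4. *Let $\eta_1,\dots,\eta_l$ be nonzero reals with $|\eta_{i+1}|\le|\eta_i|/2$. Let $U$ be analytic on the disc $|y|\le4\rho$, with $|U|\le A$ on the disc and at all $\eta_i$. Then the polynomial $p$ interpolating $U$ at the $\eta_i$ satisfies*
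$$|U(0)-p(0)|\le44A\prod_{i\le l}\min(1,|\eta_i|/\rho).$$

PROOF. Call a node near if $|\eta_i|\le\rho$, and far otherwise. Let $\omega$ be the monic polynomial, of degree $r$, whose zeros are the near nodes. Write $U=p_1+\omega V$, where $p_1$ interpolates $U$ at the near nodes. Then $p=p_1+\omega p_2$, where $p_2$ interpolates $V$ at the far nodes.

For $|y|\le3\rho$ we have
$$V(y)=\frac1{2\pi i}\oint_{|\zeta|=4\rho}\frac{U(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-y)}.$$
For a node with $|y|>3\rho$, $V(y)$ equals $U(y)/\omega(y)$ plus the same integral over $|\zeta|=2\rho$. In both cases $|V(y)|\le4A\rho^{-r}$.

The Lagrange weights for $p_2(0)$ are $\prod_{i'\ne i}(1-\eta_i/\eta_{i'})^{-1}$, taken over the far nodes. The sum of their moduli is at most
$$\prod_{d\ge1}(1-2^{-d})^{-1}\cdot\sum_{q\ge0}\prod_{d=1}^q(2^d-1)^{-1}<10 .$$
Hence $|U(0)-p(0)|=|\omega(0)|\,|V(0)-p_2(0)|\le44A|\omega(0)|\rho^{-r}$. ∎

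We now combine inverse interpolation with the enclosure step of [8].

**Interval extrapolation method** (valid if $f'\in m$):

Put $x_0:=[0,1]$, $\tilde x_0:=\frac12$, and begin with an empty table. For $i=0,1,2,\dots$ do:

1. $y_i:=f(\tilde x_i)$, $\ x_{i+1}:=(\tilde x_i-y_i/m)\cap x_i$; stop if $x_{i+1}$ is short enough.
2. If the table is empty, or $|y_i|$ is at most half the modulus of the last residual in it, enter the pair $(y_i,\tilde x_i)$.
3. $r_i:=p(0)$, where $p$ is the polynomial of least degree with $p(\eta)=\xi$ for all pairs $(\eta,\xi)$ in the table.
4. $\tilde x_{i+1}:=$ the point of $x_{i+1}$ nearest to $r_i$.

Each step needs one value of $f$ in $[0,1]$ and, with Neville's scheme, $O(i+1)$ arithmetic operations. We write $\operatorname{cost}(N)$ for the largest number of evaluations needed on $\mathcal F(K)$ to reach an interval of length at most $2^{-N}$.

By [8, (3) and (9)], each $x_i$ contains $x^*$, and each step multiplies the length by at most $2b/(1+b)<1$. The proofs there use only that $f(\tilde x)/(\tilde x-x^*)\in m$. In particular $\operatorname{cost}(N)=O(N)$. Also, $x_{i+1}$ has length at most $|y_i|/(1-b)$, so a new pair is entered at least once in every $C$ steps. We denote the residuals in the table by $\eta_1,\eta_2,\dots$, and assume that none vanishes, since an exact zero only ends the iteration earlier.

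PROPOSITION 5. *Suppose that $a_j\to0$. There is a constant $C_0\ge1/(1-b)$ such that, for all $f\in\mathcal F(K)$, the numbers $u_l:=-\log(C_0|\eta_l|)$ satisfy $u_l\ge l-C$ and*
$$u_{l+1}\ge u_l+\max\{1,\ D(u_1,\dots,u_{l-1})-\log(3+u_l)-C\}\qquad\text{if }u_l\ge0.\tag{6}$$
*If $\sum a_j<\infty$, then the $l$-th pair is entered after at most $l+C$ evaluations.*

PROOF. Put $g:=f'-1$ and $g_j:=g*\Phi_{\lambda_j}$, so that $\|g_j-g_{j-1}\|_\infty\le a_j$. On the strip $|\operatorname{Im}z|\le1/\lambda_j$, Bernstein's inequalities give
$$|g_j'|\le C\sum_{i\le j}\lambda_ia_i=o(\lambda_j),$$
uniformly in $g$. Let $\Gamma\ge0$ be a Schwartz function with integral 1 and spectrum in $[-1,1]$. Then $g_j*\Gamma_{\lambda_j}=g*\Gamma_{\lambda_j}$ is bounded by $b$ and differs from $g_j$ by $o(1)$. Hence, with $\kappa:=(1-b)/2$, there is a constant $j_1$ such that $|g_j|\le1-\kappa$ on the strip for $j\ge j_1$.

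For these $j$ put $f_j(z):=\int_{x^*}^z(1+g_j)$. On the strip,
$$|f_j(z)-f_j(z')|\ge\kappa|z-z'|,\qquad\text{and}\qquad|f_j-f_{j-1}|\le Ca_j2^{-j}\ \text{ if }j>j_1.$$
Let $U_j$ be the inverse of $f_j$ on $\mathbb R$. For $|y|<\kappa/\lambda_j$, the map $z\mapsto z+y-f_j(z)$ is a contraction of the disc $|z-x^*|\le1/\lambda_j$. So $U_j$ extends analytically to these $y$, with $|U_j(y)-x^*|\le|y|/\kappa$. For these $y$, and for all real $y$,
$$\kappa|U_j(y)-U_{j-1}(y)|\le|(f_j-f_{j-1})(U_{j-1}(y))|\le Ca_j2^{-j}\qquad(j>j_1).$$
Since $f_j\to f$ uniformly, we have $f^{-1}=U_{j_1}+\sum_{j>j_1}(U_j-U_{j-1})$ on $\mathbb R$.

Apply Proposition 4 to each term, with $\rho=\kappa/(5\lambda_j)$ for the term of index $j$. Step 4 does not increase the distance to $x^*=f^{-1}(0)$. Hence, for large $C_0$, the residual $y$ following the $l$-th entry satisfies
$$C_0|y|\le C\sum_{j\ge0}2^{-\psi_j}\min(2^{-j},2^{-u_l})\prod_{i<l}\min(1,2^{j-u_i}).\tag{7}$$
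Here the term $j=0$ accounts for $U_{j_1}$. If $u_l\ge0$, the sum is at most $(3+u_l)2^{-u_l-D(u_1,\dots,u_{l-1})}$. Whether or not $y$ is entered, $|\eta_{l+1}|\le\min(|y|,|\eta_l|/2)$. This gives (6) and, as $|\eta_1|\le1$, also $u_l\ge l-C$.

The sum in (7) is also at most $2^{-u_l}\sum_j2^{-\psi_j}\min(1,2^{j-u_{l-1}})$. If $\sum a_j<\infty$, the last sum tends to zero as $l\to\infty$, uniformly in $f$. So from a fixed $l$ on, every residual is entered. ∎

THEOREM 1. *For every smoothness class $K$ we have $n(N)\le\operatorname{comp}(N)\le\operatorname{cost}(N)$. Moreover, with $n=n(N)$ and $N\to\infty$:*

(i) $\operatorname{cost}(N)=O(n\log n)$.

(ii) *If $\operatorname{comp}(N)=o(N/\log N)$, then $\operatorname{cost}(N)=(1+o(1))\,n$. In particular $\operatorname{cost}(N)/\operatorname{comp}(N)\to1$.*

(iii) *If $K$ is regular, then $\operatorname{cost}(N)\le n+C\le\operatorname{comp}(N)+C$.*

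PROOF. The lower bound is Proposition 3. For the upper bounds, note that the method has finished as soon as $u_l\ge v_{n+1}$.

(i) If $a_j\not\to0$, then $D$ is bounded. Thus $N\le v_{n+1}=O(n\log n)$, and the claim follows from $\operatorname{cost}(N)=O(N)$.

Now let $a_j\to0$. Define
$$w_1:=\gamma_n,\qquad d_k:=2\gamma_n+D(w_1,\dots,w_{k-1}),\qquad w_{k+1}:=w_k+d_k .$$
By induction, $w_k\ge v_k+\gamma_n$ for $k\le n+1$. The $d_k$ are nondecreasing, and
$$w_{k+1}\le(k+1)d_k,\qquad w_{k+1}\le(k+2)w_k.\tag{8}$$
Put $l_0:=0$, and let $l_k$ be the least index $l>l_{k-1}$ with $u_l\ge w_k$. Then $l_1=O(\log n)$. For $l\ge l_k$, monotonicity gives $D(u_1,\dots,u_{l-1})\ge d_k-2\gamma_n$. Put $\varepsilon_k:=2\gamma_n+\log(3+2w_{k+1})+C$, with $C$ from (6). Since $t-\log(3+t)$ increases for $t\ge0$, (6) shows that
$$l\ge l_k,\quad 0\le t\le2w_{k+1},\quad u_l\ge t\quad\Longrightarrow\quad u_{l+1}\ge t+\max(1,d_k-\varepsilon_k).\tag{9}$$
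For $k\le n$, (8) gives $\varepsilon_k\le\log d_k+C\log n$. Hence either $\varepsilon_k\le d_k/2$ or $d_k=O(\log n)$. In both cases (9) gives
$$l_{k+1}-l_k=O(\log n).\tag{10}$$
Therefore $\operatorname{cost}(N)=O(n\log n)$.

(ii) For large $N$ we have $n\le N$ and $v_n+\gamma_n\le2N$. Taking $j=2N$ in (1), we get $N\le v_{n+1}\le n(\psi_{2N}+2\gamma_n)$. Thus the hypothesis implies $\psi_j/\log j\to\infty$. In particular $\sum a_j<\infty$, and the method needs at most $l_{n+1}+C$ evaluations.

Fix an integer $q\ge1$ and let $\sqrt n\le k\le n$. Since $w_{k-1}\ge k-1$, (8) shows that $\varepsilon_{k+q}$ is at most $\log w_{k-1}$ times a constant depending on $q$. On the other hand, (1) gives
$$d_k\ge\min\big(\psi_{\lceil w_{k-1}/2\rceil},\ w_{k-1}/2\big).$$
So for large $n$ we have $(q+2)\varepsilon_{k+q}\le d_k$ for all these $k$.

By (9), $l_{k+1}-l_k\le2$. If equality holds, then
$$u_{l_{k+1}}\ge w_k+2(d_k-\varepsilon_k)\ge w_{k+1}+q\,\varepsilon_{k+q},$$
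and repeated use of (9) shows that the next $q$ differences equal 1. Using (10) for $k<\sqrt n$, we obtain
$$l_{n+1}\le n+\frac n{q+1}+O(\sqrt n\log n).$$
Since $q$ is arbitrary, (ii) follows.

(iii) Equicontinuity gives $a(\lambda)\to0$. The kernel $\chi:=\varphi_{1/2}+\varphi+\varphi_2$ satisfies $\chi*\varphi=\varphi$. Choose an integer $q$ with $2^q\ge2\|\chi\|_1$. For $g\in K$ and large $\lambda$, the function $2^{1-q}g*\chi_\lambda$ lies in $K$ and is bounded by $2^{-q}b$. Applying (K3) $q$ times, we find $a(\theta^q\lambda)\ge2a(\lambda)$. Hence, for some $\alpha\in(0,1]$,
$$\psi_{j+i}\ge\psi_j+\alpha i-C\qquad(i,j\ge0).$$
In particular $\sum a_j<\infty$. It also follows that, for $\sigma\ge0$,
$$D(v_1,\dots,v_{k-2},v_{k-1}+\sigma)\ge D(v_1,\dots,v_{k-1})+\alpha\sigma-C.\tag{11}$$
Indeed, the terms of (1) with $j\le v_{k-1}$ increase by $\sigma$. Those with $j>v_{k-1}$ are at least $\psi_{v_{k-1}}+\alpha\sigma-C$, and $\psi_{v_{k-1}}\ge D(v_1,\dots,v_{k-1})$.

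Let $k_0$ be a large constant. Since $u_l\ge l-C$, there is a constant integer $s$ such that
$$u_{s+k}\ge v_k+k^2\tag{12}$$
for $1\le k\le k_0$. Suppose that (12) holds up to some $k\ge k_0$. Then (6), (11) and $v_k=O(2^k)$ give
$$u_{s+k+1}\ge v_k+k^2+D(v_1,\dots,v_{k-1})+\alpha(k-1)^2-O(k).$$
By (2), $v_{k+1}\le v_k+D(v_1,\dots,v_{k-1})+O(k\log k)$. So (12) holds for $k+1$ if $k_0$ is large enough, and hence for all $k$. Proposition 5 now gives $\operatorname{cost}(N)\le s+n+1+C$. ∎

REMARK 1. Since $v_k=O(2^k)$, every smoothness class has complexity at least $\log N-C$. Thus the barrier of order 2 per function value, due to Brent, Winograd and Wolfe [2], persists for arbitrary linear functionals.

If $K$ is given by a Hölder condition of exponent $\beta\in(0,1]$ on $g^{(r)}$, then $\psi_j=(r+\beta)j+O(1)$. The recursion (2) becomes
$$v_{k+1}=v_k+\dots+v_{k-r}+\beta v_{k-r-1}+\Theta(\log k).$$
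Both cost and complexity are then $\log N/\log\kappa+O(1)$, where $\kappa>1$ solves $\kappa^{r+2}=\kappa^{r+1}+\dots+\kappa+\beta$. For $r=0$, $\beta=1$ this is the secant order obtained in [8].

REMARK 2. The theorem also applies to a single function. Let $f'$ be nonconstant and uniformly Hölder continuous on $\mathbb R$, with values in $m$. The smallest smoothness class containing $f'-1$ lies in a Hölder class, so (ii) holds for it. Hence the number of evaluations spent on $f$ is at most $1+o(1)$ times the complexity of *any* smoothness class containing $f'-1$.

We now show that the hypothesis of (ii) cannot be relaxed to $O(N/\log N)$, whichever method based on function values is used. The proof uses Maurey's sampling argument [10] and the halving algorithm of learning theory (see [7]).

THEOREM 2. *Let a deterministic method be given that uses only $m$ and function values, and produces an approximation after each evaluation. Then there are a smoothness class $K$ with $\operatorname{comp}(N)=O(N/\log N)$ and an $f\in\mathcal F(K)$ on which, for all large $N$, the method needs at least $cN/\log\log N$ evaluations to come within $2^{-N}$ of the zero.*

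PROOF. At the price of doubling the count, we may assume that each approximation is also an evaluation point. Put
$$\beta_i:=\frac b{8\log(i+2)},\qquad z_0:=\rho_0:=\tfrac12,\qquad\rho_{i+1}:=\beta_i\rho_i,\qquad z_{i+1}:=z_i\pm2\rho_{i+1},$$
and $I_i:=[z_i-\rho_i,z_i+\rho_i]$. Let $f(t):=t-\frac12$ outside $I_0$, let $f(z_i\pm\rho_i):=\pm\rho_i$, and interpolate linearly on both parts of $I_i\setminus I_{i+1}$. There $g:=f'-1$ satisfies $|g|\le4\beta_i<b$. The zero $x^*$ is the common point of the $I_i$.

We choose the signs successively. If the first $i$ evaluation points lie outside $I_i$, then the next one is already determined, and we place $I_{i+1}$ on the other side of $z_i$ from it. The $k$-th point then has distance at least $\rho_k=2^{-O(k\log\log k)}$ from $x^*$. This proves the lower bound.

Let $K$ be the weak\* closed convex hull of the functions $\pm g(\theta t+\tau)$, $0<\theta\le1$, $\tau\in\mathbb R$. It is a smoothness class. For large $N$ put
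$$\delta:=N^{-1/4},\qquad T:=\{\pm(1+\delta)^{-l}\mid0\le l\le\lceil2N/\delta\rceil\},\qquad Aw(t):=\int_0^1w(\sigma t)\,d\sigma\quad(t\in T).$$
We claim that there is a set $X\subset\mathbb R^T$ with $\log|X|=O(N^{3/4}\log N)$ such that every $Aw$, $w\in K$, is within $10\delta$ of a member of $X$ in the maximum norm.

Put $J:=\lceil2^{1/\delta}\rceil$ and $R:=\lceil J/\delta\rceil$. Setting $g$ equal to zero on $I_J$ changes it by at most $\delta$, and gives a step function $g_1$ with at most $2J+2$ jumps. For $w=g(\theta t+\tau)$, the vector $Aw$ is therefore within $9\delta$ of the vector of Riemann sums
$$\Big(\frac1R\sum_{l=1}^Rg_1(\theta tl/R+\tau)\Big)_{t\in T}.$$
This vector depends only on the position of $(\theta,\tau)$ relative to $(2J+2)R|T|$ lines in the plane. So it takes $P$ values, where $\log P=O(N^{1/4})$.

Since $A$ is linear and weak\* continuous, every $Aw$ with $w\in K$ is within $9\delta$ of a convex combination of these $P$ vectors and their negatives. Draw $s:=\lceil2\delta^{-2}\ln(4|T|)\rceil$ independent samples from that combination. By Hoeffding's inequality, their mean is within $\delta$ of the combination with positive probability. There are at most $(2P)^s$ such means, which proves the claim.

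Now let $\tilde f\in\mathcal F(K)$ have the zero $z$. Then $\tilde f(z+t)=t(1+Aw(t))$ on $T$ for some $w\in K$. Fix $\chi^*\in X$ within $10\delta$ of $Aw$.

Suppose that $y=\tilde f(\tilde x)$ is known, where $\tilde x\in[0,1]$. If $|y|\le(1-b)2^{-N}$, then $\tilde x-y/m$ is a sufficiently short enclosure. Otherwise $t:=\tilde x-z$ is within $\delta|t|$ of a point of $T$. For each $\chi\in X$ choose $\hat t\in T$ minimizing $|\hat t(1+\chi(\hat t))-y|$. The point of $[0,1]$ nearest to $\tilde x-\hat t$ is the *prediction* of $\chi$. For $\chi^*$ the minimum is at most $22\delta|t|$, so
$$(1-b)|\hat t-t|\le|\tilde f(z+\hat t)-y|\le22\delta|t|+10\delta|\hat t|.$$
Hence the prediction of $\chi^*$ is within $C_1\delta|y|$ of $z$, with $C_1$ depending only on $b$.

We keep a set of candidates, initially $X$, and evaluate $\tilde f$ at a median $\tilde x'$ of their predictions. If $|\tilde f(\tilde x')|\le2C_1\delta|y|$, we replace $\tilde x$ by $\tilde x'$. This can happen only $O(N/\log N)$ times. Otherwise $|\tilde x'-z|>C_1\delta|y|$, so the prediction of $\chi^*$ lies strictly on the same side of $\tilde x'$ as $z$. That side is known from the sign of $\tilde f(\tilde x')$, and we can discard at least half of the candidates while retaining $\chi^*$. This can happen at most $\log|X|$ times. Thus $\operatorname{comp}(N)=O(N/\log N)$. ∎

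The complexity bound just proved holds for every choice of the signs. So if the given method may depend on $N$, we can choose successive blocks of signs for a rapidly increasing sequence of $N$, and obtain the same lower bound for infinitely many $N$. Theorem 2 also shows that the logarithmic factor in Theorem 1(i) is unavoidable for methods based on function values, except possibly for a factor $\log\log N$. We have not closed this last gap.

Inverse interpolation with memory is classical, and so is the fact that interpolatory orders approach 2 for very smooth functions (Traub [13], [2]; see Cassel [3] for rational variants). Sikorski [12] proved bisection optimal against arbitrary adaptive linear functionals, but for smooth functions with a sign change and no bounds for the derivatives. Novak, Ritter and Woźniakowski [9] proved a hybrid secant–bisection method optimal up to a constant factor on the average, under integrated Wiener measures.

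The closest work known to us is the recent preprint [14] on monotone concave functions. It determines the worst case number of queries up to an additive constant on a scale of smoothness $1<s\le4$, with a stopping rule that need not know $s$. The present results require no concavity, cover all smoothness classes below the threshold $N/\log N$ with one method, and allow the competing methods arbitrary linear information.
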